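\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\Y}{\boldsymbol{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Classification with Reject Option: Exact Validity of the Accepted Predictions at the Optimal Reject Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier that may abstain is useful only if we know how often its remaining predictions are wrong. For a binary conformal predictor that accepts its singleton predictions, this error probability has an exact formula. Its value, however, depends on the unknown distribution, and it describes one trial at a time. We construct an online model with reject option, for any finite number of labels, whose error rate $\alpha<1/2$ is chosen by the user. Under every exchangeable distribution, its errors on the accepted trials agree with a sequence of independent Bernoulli($\alpha$) variables, outside one event of probability at most $\delta$. Under every i.i.d.\ distribution that permits an error rate below $\alpha$, its acceptance probability converges to $a^*$, that of Chow's optimal rule.

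We also determine the cost of this guarantee. As $n\to\infty$ and $\delta\to0$, the largest acceptance probability of a valid model at trial $n$ is $a^*\Phi\big((nI-\ln\frac1\delta)/\sqrt{nV}\big)+o(1)$, where $I$ and $V>0$ are the mean and variance of an explicit log-likelihood ratio. Thus every valid model rejects almost everything for about $\ln(1/\delta)/I$ trials. Ours reaches Chow's rate after that many trials, to first order, without knowing the distribution.
\end{abstract}

\section*{Highlights}
\begin{itemize}
\item Exact Validity after Rejection: Errors on accepted trials are independent and have a prescribed probability, up to total variation $\delta$ over the whole infinite sequence.
\item Universal Optimality: One model attains Chow's reject rate whenever an error rate below the target is possible.
\item Sharp Sample Size: Matching bounds locate the transition from no acceptance to optimal acceptance, and show that its shape is Gaussian.
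\end{itemize}

\section{Introduction}

A classifier with reject option hands its difficult cases to someone else, in order to be more reliable on the rest. When the distribution is known, the best trade-off between errors and rejections is given by the rule of \citet{chow}. When it is not, conformal prediction (CP) is a natural tool, since an online smoothed conformal predictor errs independently across trials with a chosen probability $\eps$ \citep{alrw}. That property, called exact validity, concerns prediction sets. \citet[Proposition~2]{source} examined the binary classifier obtained by accepting the singleton sets, and proved that its error probability given acceptance is
\begin{equation}\label{eq:source}
\sigma=\frac{\eps-\Prob(E)}{\Prob(S)},
\end{equation}
where $E$ and $S$ are the events of an empty and a singleton set. They trace the expression to \citet{linusson}. Much of exact validity is lost in \eqref{eq:source}. The user cannot fix $\sigma$ in advance, the joint law of the errors on accepted trials is not described, and the reject rate is not compared with the best possible one.

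Our main contribution is to restore exact validity for the accepted predictions. For any finite label space, we replace \eqref{eq:source} by
\begin{equation}\label{eq:ours}
\alpha\le\sigma_n\le\alpha+\frac{\delta}{n(n+1)\Prob(S_n)}
\end{equation}
at every trial $n$ with positive acceptance probability $\Prob(S_n)$. Here $\alpha$ and $\delta$ are chosen by the user, and the errors are jointly independent up to total variation $\delta$. The same model attains Chow's reject rate, and does so after the smallest possible number of trials, including the leading constant. This is the counterpart, for the reject option, of the universal set predictor of \citet{vovk2004}.

Several earlier methods aim at a prescribed error rate. \citet{geifman}, \citet{ltt} and \citet{yuliu} certify a threshold with probability $1-\delta$ over an i.i.d.\ calibration set. We show in Remark~\ref{rem:pac} that such certificates cannot attain Chow's rate with $O(\ln(1/\delta))$ examples when rejection is needed. \citet{angelopoulos} bounds the excess error of the empirical threshold by a distribution-dependent stability term divided by $n$, and gives a general bound of order $n^{-1/2}$, up to logarithms, for a discretised rule. \citet{gazin} control the expected proportion of errors in a selected batch. \citet{jinren} and \citet{sale} obtain coverage conditional on selection, for sets that need not be singletons. Online, \citet{humbert} control the average error on selected trials, and under further assumptions prove convergence to an optimal rule. The construction closest to ours is that of \citet{wang}. They certify an initial threshold on separate data, and then admit further predictions one at a time while a budget can pay for an error. Their guarantee is a marginal upper bound, and their budget is reduced by the width of a confidence interval. To our knowledge, none of these works gives independent errors on accepted point predictions, or the sharp sample size.

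We borrow several ideas. Our spending step \eqref{eq:spend} is a randomised form of the budget rule of \citet{wang}. The capital \eqref{eq:capital} is a standard mixture of bets \citep{wsr}, and betting with a very small worst-case loss appears in \citet{kapralov}. The leave-one-out view of prediction follows \citet{hlw}, and independence is proved by the backward argument of \citet{alrw}. The upper bound on acceptance uses the change of measure behind Stein's lemma and its refinement by \citet{strassen}. The main new step is Lemma~\ref{lem:weights}, which lets the same examples serve both as evidence that $\alpha$ is attainable and as the source of the budget, with no loss in either role. Lemma~\ref{lem:smooth} then turns a one-sided guarantee into an exact one.

Sections~\ref{sec:reject} and~\ref{sec:validity} introduce the benchmark and the notions of validity. Section~\ref{sec:model} defines the model. Its error rate is derived in Section~\ref{sec:error} and its reject rate in Section~\ref{sec:rate}, and Section~\ref{sec:example} works through an example. The longer proofs are in the appendices.

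\section{Classification with reject option and Chow's rule}\label{sec:reject}

Examples $z_n=(x_n,y_n)$ arrive one at a time. The object space $\X$ is standard Borel, and the label space $\Y$ has $K$ elements, $2\le K<\infty$. At trial $n$, a model with reject option, or \emph{rejector} for short, sees $z_1,\dots,z_{n-1}$ and $x_n$. It outputs a label or the reject symbol $\circledR$, and may use random numbers independent of the data. Then $y_n$ is revealed. Let $S_n$ be the event that a label is output, $\err_n\subseteq S_n$ the event that a wrong label is output, and $\sigma_n=\Prob(\err_n\mid S_n)$. Throughout, $\alpha\in(0,1/2)$ is fixed and $\delta\in(0,1)$.

To measure efficiency we consider i.i.d.\ examples with law $Q$. Let $h^*$ be a Bayes classifier, let $\eta(x)=1-\max_yQ(y\mid x)$ be its error probability at $x$, and let $F^{-1}$ be the quantile function of $\eta(x)$. Define
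\[
G(t)=\int_0^t\big(\alpha-F^{-1}(v)\big)\,dv,\qquad
a^*=\max\{t\in[0,1]:G(t)\ge0\},\qquad
\gamma=\E(\alpha-\eta(x))_+ .
\]
Every acceptance function $a:\X\to[0,1]$ satisfies
\begin{equation}\label{eq:chow}
\E\big[a(x)(\alpha-\eta(x))\big]\le G(\E a(x)),
\end{equation}
with equality when the objects with the smallest $\eta$ are accepted. Hence $a^*$ is the acceptance rate of Chow's rule: the largest one compatible with error rate at most $\alpha$ when $Q$ is known.

We call $Q$ \emph{feasible} if $\gamma>0$, which says that some error rate below $\alpha$ is possible. The function $G$ is concave, with $G(0)=0$ and maximum $\gamma$. For feasible $Q$ it follows that
\begin{equation}\label{eq:concave}
G(t)>0\quad(0<t<a^*),\qquad G(t)\le-\gamma(t-a^*)\quad(a^*<t\le1).
\end{equation}

Finally, we measure the evidence of feasibility carried by one example. Put
\[
\lambda(q)=\frac{(\alpha-q)_+}{\alpha(1-\alpha)},\qquad
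\ell(x,y)=\ln\Big(1+\lambda(\eta(x))\big(\alpha-\one\{y\ne h^*(x)\}\big)\Big).
\]
If $\eta(x)\ge\alpha$ then $\ell=0$. Otherwise $\ell$ is $\ln\frac{\eta(x)}{\alpha}$ when $h^*$ errs, and $\ln\frac{1-\eta(x)}{1-\alpha}$ when it does not. Let $\Lambda_n=\sum_{i\le n}\ell(z_i)$ and
\[
I=\E\ell=\E\Big[\Big(\eta\ln\frac\eta\alpha+(1-\eta)\ln\frac{1-\eta}{1-\alpha}\Big)\one\{\eta<\alpha\}\Big],\qquad V=\operatorname{Var}\ell .
\]
Both are finite. For feasible $Q$ we have $I>0$, and $V>0$ unless $\eta=0$ almost surely.

\section{Validity of Models with Reject Option}\label{sec:validity}

Exact validity of a conformal predictor means that its error indicators form an i.i.d.\ Bernoulli sequence whenever the examples are exchangeable, that is, whenever their law is invariant under finite permutations. A rejector leaves gaps in this sequence, which we fill with coin tosses. On $S_n$, let $\xi_n$ be the indicator of $\err_n$. Off $S_n$, let $\xi_n$ be a fresh Bernoulli($\alpha$) variable, independent of everything else. Then
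\begin{equation}\label{eq:padding}
\Prob(\xi_n=1)-\alpha=\Prob(\err_n)-\alpha\Prob(S_n),
\end{equation}
so rejected trials cannot compensate for too many errors on accepted ones.

A rejector is \emph{$\delta$-exactly valid} if, under every exchangeable distribution, there are independent Bernoulli($\alpha$) variables $\beta_1,\beta_2,\dots$, possibly on an extended probability space, such that
\[
\Prob(\xi_n=\beta_n\text{ for all }n)\ge1-\delta .
\]
It is \emph{$\delta$-conservatively valid} if this holds with $\xi_n\le\beta_n$ in place of $\xi_n=\beta_n$. It is \emph{$\delta$-marginally valid} at trial $n$ if $\Prob(\err_n)\le\alpha\Prob(S_n)+\delta$ under every i.i.d.\ distribution. By \eqref{eq:padding}, each notion implies the next. We will achieve the strongest one and prove limitations for the weakest.

It is known that $\delta=0$ is impossible; see e.g.\ \citet[Theorem~4]{wang}. If the labels are uniform and independent of the objects, an accepted prediction is wrong with probability $1-1/K>\alpha$. Validity with $\delta=0$ then forces $\Prob(S_n)=0$, and absolute continuity extends this to every i.i.d.\ distribution.

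\section{The Balanced Rejector}\label{sec:model}

As in inductive CP, we separate training from calibration. Let $\D\subseteq\mathbb N$ be a random set of training trials, independent of the data. At these trials we reject. At a trial $n\notin\D$, an arbitrary measurable learning algorithm is applied to $(z_i)_{i\in\D,\,i<n}$. It returns a predictor $h:\X\to\Y$ and an estimate $q:\X\to[0,1]$ of its error probability. Validity will not require either to be accurate.

Take the $N$ examples $z_i$ with $i\le n$ and $i\notin\D$, including the test example. Sort them by increasing $q(x_i)$, breaking ties uniformly at random, and renumber them in this order. Write $q_1\le\dots\le q_N$ for their scores and $e_i=\one\{y_i\ne h(x_i)\}$ for their errors. One coordinate of $e\in\{0,1\}^N$ is unknown.

We will give each position $i$ an acceptance probability $w_i$ that does not depend on $e_i$. It can therefore be evaluated when the test example is in position $i$. Define the \emph{balances}
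\[
B_l=\sum_{i\le l}w_i(\alpha-e_i),\qquad R_l=\sum_{i\le l}(\alpha-e_i).
\]
The error rate equals $\alpha$ when $B_N=0$. We want $B_N\ge-\rho$ for every $e$, where $\rho=\delta_n:=\delta/(n(n+1))$.

\subsection*{Acceptance Probabilities}

Let $k=|\{i:q_i<\alpha\}|$. The first $k$ positions are expected to earn a positive balance, and the others will spend it. Set
\[
J=\lceil\log_2N\rceil+1,\qquad c_j=1-2^{-j},\qquad \Delta=J+1,\qquad b=N^{3/4},\qquad W=N^{5/12}\Delta^{2/3},
\]
so that $bW^3=N^2\Delta^2$. For $0\le i\le k$, define a capital by
\begin{equation}\label{eq:capital}
M_{i,j}=\prod_{l\le i}\big(1+c_j\lambda(q_l)(\alpha-e_l)\big),\qquad
C_i=1+\frac\rho J\sum_{j=1}^JM_{i,j}.
\end{equation}
Its stakes give cautious acceptance probabilities
\[
u_i=(1-\alpha)\lambda(q_i)\,\frac{\rho\sum_jc_jM_{i-1,j}}{J\,C_{i-1}}\in[0,1],\qquad 1\le i\le k .
\]
We raise these to one when the evidence is strong. Let
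\[
L=(1-\alpha)\ln\frac{C_k}{C_0},\qquad T(e)=\min\{L,\,R_k-b\},\qquad \varphi(t)=\min\{1,(t_+/W)^3\},
\]
and let $e^{(i)}$ be $e$ with its $i$th coordinate set to $1$. The acceptance probabilities are
\begin{align}
w_i&=u_i+(1-u_i)\,\varphi\big(T(e^{(i)})\big), && i\le k,\label{eq:earn}\\
w_i&=\min\{1,\,(B_{i-1})_+/(1-\alpha)\}, && i>k.\label{eq:spend}
\end{align}

\begin{lemma}\label{lem:weights}
Each $w_i$ lies in $[0,1]$ and does not depend on $e_i$. For every $e\in\{0,1\}^N$:
\begin{enumerate}
\item[(a)] $B_N\ge-\rho$.
\item[(b)] If $T(e)\ge W+\Delta$, $t\in[0,1]$, and $R_l\ge1$ for all $k\le l\le tN$, then $w_i=1$ for all $i\le tN$.
\item[(c)] If $T(e)\ge W+\Delta$ and $R_N\le0$, then $B_N=0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. If the test object $x$ is in position $i$, the \emph{balanced rejector} outputs
\[
m(x)=\begin{cases}h(x)&\text{with probability }w_i,\\ \circledR&\text{otherwise.}\end{cases}
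\]
Each $T(e^{(i)})$ is obtained by changing one factor in each of $J$ products. A trial therefore takes $O(N\log N)$ arithmetic operations once $h$ and $q$ have been evaluated.

\begin{remark}
For two labels and the nonconformity measure ``one minus the estimated probability of the label'', the singleton predictions of an inductive conformal predictor are, up to ties, those with $q(x)$ below a threshold set by $\eps$. The balanced rejector uses the same ordering of the objects. It differs in how it decides where to stop.
\end{remark}

\subsection*{Smoothing}

A predictor that is never wrong cannot have error rate exactly $\alpha$. Smoothed CP deals with the same issue by sometimes discarding the true label on purpose. We do so by randomising the accepted label, which leaves the reject rate unchanged. For $y\in\Y^N$, let $y_{-i}$ denote the labels other than $y_i$. With the objects fixed, $w_i$ is a function of $y_{-i}$.

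\begin{lemma}\label{lem:smooth}
There are probability distributions $\nu_i(\cdot\mid y_{-i})$ on $\Y$, depending measurably on $(q_l,h(x_l))_{l\le N}$, such that for every $y\in\Y^N$
\[
-\rho\le\tilde B(y):=\sum_{i\le N}w_i(y_{-i})\big(\alpha-1+\nu_i(y_i\mid y_{-i})\big)\le0 .
\]
\end{lemma}

This is also proved in Appendix~\ref{app:lemmas}. The \emph{smoothed balanced rejector} accepts at the same trials as the balanced rejector, and draws its label from $\nu_i(\cdot\mid y_{-i})$.

\section{Errors on the Accepted Trials}\label{sec:error}

Let $\tau_n$ collect the random numbers of trial $n$, including the coin that defines $\xi_n$. Let $\G$ be the $\sigma$-algebra generated by $\D$ and $(z_i)_{i\in\D}$. Let $\F_n$ be generated by $\G$, the bag (multiset) of the examples $z_i$ with $i\le n$ and $i\notin\D$, and $(z_i,\tau_i)_{i>n}$. These $\sigma$-algebras decrease with $n$. We list the earlier calibration examples in a fixed measurable order before breaking ties, so that each decision uses them only through their bag. Then $S_i$ and $\xi_i$ are $\F_n$-measurable for all $i>n$.

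Suppose that the examples are exchangeable and $n\notin\D$. Given $\F_n$, the test example is a uniformly chosen member of the bag. Since ties are broken uniformly, its position is uniform on $\{1,\dots,N\}$ even given the sorted list. Averaging over this position gives
\begin{equation}\label{eq:average}
\begin{aligned}
\Prob(S_n\mid\F_n)&=\E\Big[\frac1N\sum_{i\le N}w_i\,\Big|\,\F_n\Big],\\
d_n:=\Prob(\err_n\mid\F_n)-\alpha\Prob(S_n\mid\F_n)&=-\E\Big[\frac{B_N}{N}\,\Big|\,\F_n\Big].
\end{aligned}
\end{equation}
For the smoothed rejector, $\tilde B$ replaces $B_N$. For $n\in\D$ we have $d_n=0$. We can now prove our first main result.

\begin{proposition}\label{prop:valid}
For any learning algorithm, any $\D$ as above and any exchangeable distribution, the following hold.
\begin{enumerate}
\item[(a)] The balanced rejector is $\delta$-conservatively valid, and $\Prob(\err_n)\le\alpha\Prob(S_n)+\delta_n$ for all $n$.
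\item[(b)] The smoothed balanced rejector is $\delta$-exactly valid, and satisfies \eqref{eq:ours} whenever $\Prob(S_n)>0$.
\item[(c)] Fix $n$ and $s$. For the smoothed rejector, list the error indicators of the last $s$ accepted predictions up to trial $n$, latest first, and add independent Bernoulli($\alpha$) variables if there are fewer than $s$. The law of this list is within total variation $\delta$ of that of $s$ independent Bernoulli($\alpha$) variables.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:average} and the two lemmas, $d_n\le\delta_n$ for the balanced rejector and $0\le d_n\le\delta_n$ for the smoothed one. Taking expectations gives the claims about a single trial.

Let $p_n=\Prob(\xi_n=1\mid\F_n,\one_{S_n})$. Off $S_n$ we have $p_n=\alpha$, and on $S_n$ we have $p_n-\alpha=d_n/\Prob(S_n\mid\F_n)$. Using new independent uniform variables $U_n$, obtain $\beta_n$ from $\xi_n$ as follows. If $p_n>\alpha$, change a $1$ to a $0$ with probability $(p_n-\alpha)/p_n$. If $p_n<\alpha$, change a $0$ to a $1$ with probability $(\alpha-p_n)/(1-p_n)$. Then
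\begin{equation}\label{eq:coin}
\Prob\big(\beta_n=1\mid\F_n,\one_{S_n},(U_i)_{i>n}\big)=\alpha,
\end{equation}
and
\begin{equation}\label{eq:mismatch}
\Prob(\xi_n>\beta_n\mid\F_n)=(d_n)_+,\qquad \Prob(\xi_n\ne\beta_n\mid\F_n)=|d_n| .
\end{equation}
The conditioning in \eqref{eq:coin} determines $(\one_{S_i},\beta_i)_{i>n}$. Thus each $\beta_n$ is independent of the later ones, and the sequence is i.i.d.\ Bernoulli($\alpha$). Since $\sum_n\delta_n=\delta$, a union bound in \eqref{eq:mismatch} proves (a) and (b).

For (c), scan the trials backwards from $n$ and keep $\beta_i$ when $S_i$ occurs. By \eqref{eq:coin}, each kept value is Bernoulli($\alpha$) given the decision to keep it and everything scanned before. The completed list of kept values is therefore i.i.d. It equals the list of errors with probability at least $1-\delta$.
\end{proof}

Part (c) and Hoeffding's inequality give a bound on the observed error rate. The probability that at least $s$ predictions have been accepted, and that the proportion of errors among the last $s$ differs from $\alpha$ by more than $v$, is at most $2\exp(-2sv^2)+\delta$. This does not depend on how many objects were rejected.

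\section{Reject Rate of Valid Models}\label{sec:rate}

Rejecting everything is exactly valid, so we must also ask how much can be accepted. In this section the examples are i.i.d.\ with a feasible law $Q$.

\subsection{A Bound for Every Rejector}

A valid rejector must almost always reject when every object has Bayes error slightly above $\alpha$. It can accept under $Q$ only once it has told $Q$ apart from such a distribution.

\begin{proposition}\label{prop:converse}
Let $\alpha+1/n\le1/2$. Every rejector that is $\delta$-marginally valid at trial $n$ satisfies
\[
\Prob(S_n)\le a^*\,\Prob\Big(\Lambda_{n-1}>\ln\frac1{n^2\delta}\Big)+\frac{\delta+8/n}{\gamma}.
\]
\end{proposition}

\begin{proof}
Put $\alpha'=\alpha+1/n$. Define $Q'$ by changing the conditional law of the label at each $x$ with $\eta(x)<\alpha'$. Give $h^*(x)$ probability $1-\alpha'$, and divide $\alpha'$ among the other labels in proportion to their $Q$-probabilities, or equally if $\eta(x)=0$. Since $\alpha'\le1/2$, no label has conditional probability above $1-\alpha'$ under $Q'$. Hence $\Prob'(\err_n)\ge\alpha'\Prob'(S_n)$, and validity gives $\Prob'(S_n)\le n\delta$.

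Where the law was changed, $dQ/dQ'$ equals $\eta/\alpha'$ if $h^*$ errs and $(1-\eta)/(1-\alpha')$ otherwise. As $(1-\alpha)/(1-\alpha')\le1+2/n$, we have $dQ/dQ'\le(1+2/n)\exp(\ell)$ everywhere. Let $H=\{\Lambda_{n-1}>\ln(1/(n^2\delta))\}$. The event $S_n$ does not involve $y_n$, and $x_n$ has the same law under $Q$ and $Q'$. Therefore
\[
\Prob(S_n\setminus H)\le\frac{(1+2/n)^{n-1}}{n^2\delta}\,\Prob'(S_n)\le\frac8n .
\]
If $\Prob(H)=0$ we are done. Otherwise let $a(x)=\Prob(S_n\mid H,x_n=x)$ and $t=\E a(x)$. The event $H$ is independent of $z_n$, and any prediction at $x$ errs with probability at least $\eta(x)$. Validity under $Q$ and \eqref{eq:chow} thus give
\[
\delta\ge\Prob(H)\,\E\big[a(x)(\eta(x)-\alpha)\big]-\frac{8\alpha}n\ge-\Prob(H)G(t)-\frac{8\alpha}n .
\]
By \eqref{eq:concave}, $\Prob(H)(t-a^*)\le(\delta+8\alpha/n)/\gamma$. The claim follows from $\Prob(S_n)\le\Prob(H)t+8/n$ and $\alpha+\gamma\le1$.
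\end{proof}

\subsection{A Universal Rejector}

We now choose $\D$ and the learning algorithm. Put each $n$ in $\D$ independently with probability $n^{-1/2}$. Almost surely, $\D$ is infinite and has density zero. Use estimates $\hat\pi_y(x)\in[0,1]$ of $Q(y\mid x)$ that converge in $L^1$ almost surely for every $Q$, and set
\[
h(x)\in\operatorname*{argmax}_y\hat\pi_y(x),\qquad q(x)=1-\max_y\hat\pi_y(x).
\]
Such estimates exist. Indeed, $\X$ embeds measurably in $[0,1]$. For bounded responses, the histogram regression estimate from $M$ examples with $\lceil\sqrt M\rceil$ equal cells converges in $L^2$ almost surely under every distribution \citep[Chapter~23]{gyorfi}. We call the resulting balanced rejector \emph{universal}.

\begin{proposition}\label{prop:universal}
For every feasible $Q$, the universal rejector has the following properties.
\begin{enumerate}
\item[(a)] With or without smoothing, $\Prob(S_n)\to a^*$ as $n\to\infty$. This holds for fixed $\delta$, and also when $\delta$ varies with $n$ so that $\limsup n^{-1}\ln(1/\delta)<I$.
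\item[(b)] Suppose that $\delta$ is fixed and $\E\eta(x)>\alpha$. Then, even without smoothing, almost surely $\xi_n=\beta_n$ for all but finitely many $n$, where $(\beta_n)$ is the i.i.d.\ sequence of Proposition~\ref{prop:valid}.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:rate}. The condition in (b) says that some rejection is necessary. In that case exactness holds eventually without any deliberate errors.

Now let $\delta\to0$ with $n/\ln(1/\delta)\to\theta\in(0,\infty)$. If $\theta<1/I$, Proposition~\ref{prop:converse} and the law of large numbers give $\Prob(S_n)\to0$ for every marginally valid rejector. If $\theta>1/I$, the smoothed universal rejector is exactly valid and has $\Prob(S_n)\to a^*$. To first order, accepting the optimal fraction of objects takes no more examples than accepting any fixed positive fraction.

\begin{remark}\label{rem:pac}
Training-conditional guarantees cannot match this. Suppose that, under every i.i.d.\ law, the rule fitted to $z_1,\dots,z_{n-1}$ has error rate at most $\alpha$ on its accepted predictions (or accepts nothing) with probability at least $1-\delta$. Let $\delta=\exp(-n/\theta)$ for any fixed $\theta$, and let $0<a^*<1$.

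Obtain $Q_v$ from $Q$ by replacing the label with a uniform one with probability $v$, where $0<v<\min\{2\alpha,1-\exp(-1/\theta)\}$. Then $dQ/dQ_v\le1/(1-v)$. So with data from $Q$, the fitted rule violates the target \emph{under $Q_v$} with probability at most $\delta(1-v)^{-n}\to0$. A rule that meets the target under $Q_v$ has error rate at most $\alpha_v=(\alpha-v/2)/(1-v)<\alpha$ under $Q$. Its acceptance rate $t$ then satisfies $G(t)\ge(\alpha-\alpha_v)t$, which keeps $t$ below $a^*$ by a fixed amount.
\end{remark}

\subsection{The Shape of the Transition}

Proposition~\ref{prop:converse} is also sharp inside the window of width $\sqrt n$ in which the transition takes place.

\begin{proposition}\label{prop:gauss}
Let $Q$ be feasible with $V>0$, and let $A_n(Q,\delta)$ be the supremum of $\Prob(S_n)$ under $Q$ over all $\delta$-exactly valid rejectors. As $n\to\infty$ and $\delta\to0$, at any relative speed,
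\[
A_n(Q,\delta)=a^*\,\Phi\Big(\frac{nI-\ln(1/\delta)}{\sqrt{nV}}\Big)+o(1),
\]
where $\Phi$ is the standard normal distribution function. The same formula holds for the supremum over all rejectors that are $\delta$-marginally valid at trial $n$.
\end{proposition}

The proof is in Appendix~\ref{app:rate}. Exact validity of the whole sequence under exchangeability therefore costs asymptotically nothing beyond a one-sided bound at a single trial for i.i.d.\ data. The formula is attained by the smoothed balanced rejector with $h=h^*$ and $q=\eta$. This rejector is tuned to $Q$, although it is valid under every exchangeable distribution.

\section{A Worked Example}\label{sec:example}

Let $x$ be uniform on $[0,1]$, let $\Y=\{0,1\}$, and let $Q(1\mid x)=x$. Then $\eta$ is uniform on $[0,1/2]$, and accepting the best fraction $t$ of the objects gives error rate $t/4$. For $\alpha\le1/4$, integration yields
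\[
a^*=4\alpha,\qquad I=-\ln(1-\alpha)-\alpha .
\]
Take $\alpha=0.1$. For small $\delta$, the universal rejector reaches the optimal acceptance rate $0.4$ after about $187\ln(1/\delta)$ trials.

For comparison, consider singleton CP with ideal scores in the large-sample limit. For $\eps\le1/4$, formula \eqref{eq:source} gives $\sigma=\sqrt\eps/2$, so $\eps=0.1$ leads to $\sigma\approx0.158$. The training-conditional correction used by \citet{source} adds $\zeta=\sqrt{\ln(1/\delta)/(2n)}$ to the bound on the overall error probability. The resulting bound on the singleton error rate is $t/4+\zeta/t\ge\sqrt\zeta$. It reaches $0.1$ only when $n\ge5000\ln(1/\delta)$, and the acceptance rate at that point is $0.2$.

\section{Conclusions}

The accepted predictions of a classifier with reject option can have the same form of validity as online conformal prediction sets: independent errors with a probability chosen in advance. The unavoidable exceptional event of probability $\delta$ costs an initial period of about $\ln(1/\delta)/I$ trials, and nothing in the limiting reject rate.

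Our model is inductive, whereas \eqref{eq:source} also applies to full CP, and it needs the labels of rejected objects. Smoothing solves a convex programme of exponential size and is mainly of theoretical interest. The unsmoothed rejector is fast, but we chose $b$ and $W$ for the asymptotic analysis and have not tuned them for small samples. We do not know whether one rejector can attain the formula of Proposition~\ref{prop:gauss} for all $Q$ simultaneously.

\appendix

\section{More Details on the Balanced Rejector}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
We have $u_i\in[0,1]$ because $0\le(1-\alpha)\lambda\le1$, so $w_i\in[0,1]$. For $i\le k$, the stake $u_i$ uses only $e_1,\dots,e_{i-1}$, and $T(e^{(i)})$ uses only the first $k$ coordinates other than $e_i$. For $i>k$, it follows by induction that $B_{i-1}$ uses only $e_1,\dots,e_{i-1}$. So $w_i$ never depends on $e_i$.

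We first record two estimates. By the definition of $u_i$,
\[
\frac{C_i}{C_{i-1}}=1+\frac{u_i(\alpha-e_i)}{1-\alpha}.
\]
Using $\ln(1+x)\le x$, $C_k\ge1$ and $C_0=1+\rho$, we get
\begin{equation}\label{eq:bet}
\sum_{i\le k}u_i(\alpha-e_i)\ge L\ge-\rho .
\end{equation}
Next, a factor of $M_{k,j}$ lies in $[1,2]$ at a correct prediction and in $[2^{-J},1]$ at an error. Changing one $e_i$ with $i\le k$ from $0$ to $1$ therefore multiplies $C_k$ by a number in $[2^{-\Delta},1]$. It also lowers $R_k$ by $1$. Hence
\begin{equation}\label{eq:lip}
T(e)-\Delta\le T(e^{(i)})\le T(e).
\end{equation}

(a) If $T(e)\le0$, then $w_i=u_i$ for $i\le k$ by \eqref{eq:lip}, and $B_k\ge-\rho$ by \eqref{eq:bet}.

Suppose instead that $T(e)>0$. Put $t=\min\{T(e),W\}$, $g=\varphi(T(e))=t^3/W^3$ and $g_i=\varphi(T(e^{(i)}))$. If $e_i=1$, then $g_i=g$. If $e_i=0$, then \eqref{eq:lip} and the convexity of $x\mapsto x_+^3$ give
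\[
0\le g-g_i\le\frac{t^3-(t-\Delta)_+^3}{W^3}\le\frac{3\Delta t^2}{W^3}.
\]
Write \eqref{eq:earn} as $w_i=(1-g)u_i+g-(1-u_i)(g-g_i)$. Since $L\ge t$ and $R_k\ge t+b$, \eqref{eq:bet} yields
\[
B_k\ge(1-g)L+gR_k-\frac{3\alpha N\Delta t^2}{W^3}
\ge t+\frac{bt^3}{W^3}-\frac{3\alpha N\Delta t^2}{W^3}.
\]
By the inequality of arithmetic and geometric means and $bW^3=N^2\Delta^2$,
\[
t+\frac{bt^3}{W^3}\ge\frac{2t^2\sqrt{bW^3}}{W^3}=\frac{2N\Delta t^2}{W^3}.
\]
As $3\alpha<2$, we conclude that $B_k\ge0$.

Now consider $i>k$. If $B_{i-1}\le0$, then $w_i=0$ and the balance does not change. If $B_{i-1}>0$, then $B_i\ge B_{i-1}-(1-\alpha)w_i\ge0$. So $B_N\ge\min\{B_k,0\}\ge-\rho$.

(b) By \eqref{eq:lip}, $T(e^{(i)})\ge W$. Thus $w_i=1$ for $i\le k$, and $B_k=R_k$. For $k<i\le tN$, the relation $B_{i-1}=R_{i-1}\ge1$ gives $w_i=1$ and $B_i=R_i$. The claim follows by induction.

(c) As in (b), $B_k=R_k>0$, so all later balances are non-negative. Suppose that $B_N>0$. A balance that reaches zero stays there, so $B_i>0$ for all $i\ge k$. An error at a position $i>k$ with $w_i<1$ would give $B_i=0$. Hence every error has weight one, while correct predictions have weight at most one. This gives $B_N\le R_N\le0$, a contradiction.
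\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Consider the families $\nu$ for which $\tilde B(y)\ge-\rho$ for all $y$. They form a compact set. It is non-empty, because the point masses at $h(x_i)$ give $\tilde B=B_N$. Choose $\nu$ in this set to minimise $\sum_y\tilde B(y)^2$. Suppose that $\max_y\tilde B(y)>0$, and let $\mathcal M$ be the set of maximisers.

A \emph{line} is a set of $K$ labelings that agree outside one position $i$. The weight $w_i$ and the distribution $\nu_i$ are constant on it, and this distribution affects no other labeling. Suppose that a line with $w_i>0$ contains $y\in\mathcal M$ and $y'\notin\mathcal M$, and that $\nu_i(y_i\mid y_{-i})>0$. Moving a little probability from $y_i$ to $y_i'$ lowers $\tilde B(y)$ and raises $\tilde B(y')$ by the same amount. This preserves the constraints and reduces the sum of squares, since $\tilde B(y)>\max\{0,\tilde B(y')\}$. So there is no such line.

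Now group the terms of $\sum_{y\in\mathcal M}\tilde B(y)$ by lines. A line contained in $\mathcal M$ contributes $w_i(K(\alpha-1)+1)\le0$. On any other line, each member of $\mathcal M$ contributes $w_i(\alpha-1)\le0$, by the previous paragraph. The sum is thus at most zero, a contradiction. Hence $-\rho\le\tilde B\le0$.

For measurability, select the solution of these finitely many linear inequalities that has the least Euclidean norm. It is the limit of the unique minimisers, over the product of simplices, of the squared norm plus a growing quadratic penalty for violated inequalities. Each minimiser is continuous in the coefficients, so the limit is Borel.
\end{proof}

\section{More Details on the Reject Rate}\label{app:rate}

For a predictor $h$, write $r(x)=1-Q(h(x)\mid x)$ for its true error probability.

\begin{lemma}\label{lem:typical}
Let $Q$ be feasible. Let $(h,q)$ be non-random, possibly depending on $N$, with $\E|q-\eta|+\E|r-\eta|\to0$ as $N\to\infty$. Apply the construction of Section~\ref{sec:model} to $N$ independent examples from $Q$. Fix $I'<I$ and $0<t<a^*$. There is $\kappa>0$ such that, for all large $N$ and all $\rho\in(0,1)$,
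\begin{enumerate}
\item[(a)] $\Prob(R_k<\gamma N/2)\le\exp(-\kappa N)$;
\item[(b)] $\Prob\big(L<(1-\alpha)(NI'+\ln\frac\rho{2J})\big)\le\exp(-\kappa N)$.
\end{enumerate}
Moreover,
\begin{enumerate}
\item[(c)] $\Prob(R_l\ge1\text{ for all }k\le l\le tN)\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Before sorting, $R_k$ is a sum of $N$ bounded i.i.d.\ terms $(\alpha-e_i)\one\{q_i<\alpha\}$. Their mean is at least $\E(\alpha-q)_+-\E|r-q|$, which tends to $\gamma$. Apply Hoeffding's inequality.

(b) Let $f_j(q,e)=\ln(1+c_j\lambda(q)(\alpha-e))$, which vanishes for $q\ge\alpha$. Keeping one term in \eqref{eq:capital} and using $C_0\le2$ gives, for every $j\le J$,
\begin{equation}\label{eq:Llower}
L\ge(1-\alpha)\Big(\sum_{i\le N}f_j(q_i,e_i)+\ln\frac\rho{2J}\Big).
\end{equation}
Also, $1+c_jv\ge c_j(1+v)$ implies
\begin{equation}\label{eq:shrink}
f_j\big(\eta(x),\one\{y\ne h^*(x)\}\big)\ge\ell(x,y)+\ln c_j .
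\end{equation}
Fix $j$ with $I+\ln c_j>I'$, and note that $j\le J$ for large $N$. The function $f_j$ is bounded and Lipschitz in $q$. The mean $\E[rf_j(q,1)+(1-r)f_j(q,0)]$ of a summand therefore converges to its value at $q=r=\eta$. By \eqref{eq:shrink}, this limit exceeds $I'$. Apply Hoeffding's inequality in \eqref{eq:Llower}.

(c) Given the objects and their order, the $e_i$ are independent with means $r(x_i)$. By the inequalities of Markov and Kolmogorov,
\[
\max_{l\le N}\Big|R_l-\sum_{i\le l}(\alpha-q_i)\Big|
\le\sum_{i\le N}|q_i-r(x_i)|+\max_{l\le N}\Big|\sum_{i\le l}(r(x_i)-e_i)\Big|=o_P(N).
\]
Since $q_i\ge\alpha$ for $i>k$, we have $\sum_{i\le l}(\alpha-q_i)\ge\sum_{i\le tN}(\alpha-q_i)$ whenever $k\le l\le tN$. The sum of the $\lfloor tN\rfloor$ smallest $q_i$ differs from the sum of the $\lfloor tN\rfloor$ smallest $\eta(x_i)$ by at most $\sum_i|q_i-\eta(x_i)|=o_P(N)$. The latter sum, divided by $N$, tends in probability to $\int_0^tF^{-1}$, by bounded convergence of the empirical quantile function. Hence $R_l\ge NG(t)-o_P(N)$ uniformly over $k\le l\le tN$. Finally, $G(t)>0$ by \eqref{eq:concave}.
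\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
Condition on $\G$ and let $n\to\infty$ outside $\D$. The calibration examples are then i.i.d.\ from $Q$, and almost surely $N/n\to1$. Both $|q-\eta|$ and $|q-r|$ are at most $\max_y|\hat\pi_y(x)-Q(y\mid x)|$. So the hypothesis of Lemma~\ref{lem:typical} holds almost surely.

Choose $I'$ with $\limsup n^{-1}\ln(1/\delta)<I'<I$. We have $\ln(\delta_n/(2J))=-\ln(1/\delta)-O(\ln n)$ and $b+W+\Delta=o(N)$. Parts (a) and (b) of Lemma~\ref{lem:typical} therefore show that, almost surely, for all large $n\notin\D$,
\begin{equation}\label{eq:open}
\Prob\big(T(e)<W+\Delta\mid\G\big)\le2\exp(-\kappa N).
\end{equation}

(a) Fix $0<t<a^*$. Combining \eqref{eq:open}, Lemma~\ref{lem:typical}(c), Lemma~\ref{lem:weights}(b) and \eqref{eq:average}, we get
\[
\one\{n\notin\D\}\big(t-\Prob(S_n\mid\G)\big)_+\to0\quad\text{almost surely.}
\]
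Since $\Prob(n\in\D)\to0$, bounded convergence gives $\liminf\Prob(S_n)\ge t$. Let $t\uparrow a^*$. Conversely, the rejector is $\delta_n$-marginally valid at trial $n$, and $\delta_n\to0$. Proposition~\ref{prop:converse} then gives $\limsup\Prob(S_n)\le a^*$.

(b) Since $r\ge\eta$, Hoeffding's inequality gives
\[
\Prob(R_N>0\mid\G)\le\exp\big(-2N(\E\eta-\alpha)^2\big).
\]
Together with \eqref{eq:open} and Lemma~\ref{lem:weights}(c), this shows that $\Prob(B_N\ne0\mid\G)$ is almost surely summable over $n\notin\D$. By \eqref{eq:average}, \eqref{eq:mismatch} and $|B_N|\le N$, it bounds $\Prob(\xi_n\ne\beta_n\mid\G)$. For $n\in\D$ we have $\xi_n=\beta_n$. The Borel--Cantelli lemma, applied given $\G$, completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Write $\Phi_n=\Phi\big((nI-\ln(1/\delta))/\sqrt{nV}\big)$. Convergence of distribution functions in the central limit theorem is uniform. So for any non-random sequence $v_n=o(\sqrt n)$, the probability that $\Lambda_n$ exceeds $\ln(1/\delta)+v_n$ is $\Phi_n+o(1)$, and likewise for $\Lambda_{n-1}$. Proposition~\ref{prop:converse} now bounds both suprema from above by $a^*\Phi_n+o(1)$.

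For the lower bound, take $\D=\varnothing$, $h=h^*$ and $q=\eta$, so that $N=n$. The smoothed balanced rejector is $\delta$-exactly valid by Proposition~\ref{prop:valid}. Since $2^{-J}\le1/(2n)$, we have $n\ln c_J\ge-1$. Then \eqref{eq:Llower} and \eqref{eq:shrink} with $j=J$ give
\[
L\ge(1-\alpha)\Big(\Lambda_n-\ln\frac1\delta-1-\ln\big(2Jn(n+1)\big)\Big).
\]
Because $W+\Delta=o(\sqrt n)$, it follows that $\Prob(L\ge W+\Delta)\ge\Phi_n-o(1)$.

Fix $0<t<a^*$. By Lemma~\ref{lem:typical}, with probability tending to one, $R_k-b\ge W+\Delta$ and $R_l\ge1$ for all $k\le l\le tn$. Lemma~\ref{lem:weights}(b) and \eqref{eq:average} give $\Prob(S_n)\ge t\Phi_n-o(1)$. Letting $t\uparrow a^*$ finishes the proof.
\end{proof}

\end{document}
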